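# Strong convergence of a projection method for a countable family of nonexpansive mappings: a corrected theorem with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit a theorem of Naraghirad on a projection method built from nonexpansive mappings $S$ and $T_n\to T$ in a real Hilbert space. It asserts strong convergence to the solution $x^*$ of a variational inequality over the fixed points of $TS$. As printed the theorem is false, and we give a counterexample on the real line. The published proof tacitly uses $T_nSx^*=x^*$. Under this condition, with the other hypotheses weakened, we give a short proof: every ball about $x^*$ is eventually invariant, and any two orbits merge. Without the condition, we deduce an asymptotic error bound that holds under the printed hypotheses and is attained.

**MSC:** 47H09; 47H10; 47J25

**Keywords:** nonexpansive mapping; projection method; variational inequality; invariant ball; strong convergence

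## 1 Introduction

Moudafi's viscosity method [1] and Yamada's hybrid steepest descent method [2] select the fixed point of a nonexpansive mapping that solves a strongly monotone variational inequality. Versions with projections were studied by Yao, Liou and Marino [3] and by Ceng, Ansari and Yao [4]. In 2013, Naraghirad [5] considered the scheme

$$
\begin{cases}
y_n=P_C[\alpha_n\gamma Bx_n+(I-\alpha_n\mu A)x_n],\\
x_{n+1}=(1-\beta_n)x_n+\beta_nT_nSy_n,
\end{cases}\tag{1.1}
$$

where $S$ and the $T_n$ are nonexpansive, and $T_n$ tends to $T$ subject to the summability condition of Aoyama, Kimura, Takahashi and Toyoda [6]. His main result [5, Theorem 3.1] asserts that $\{x_n\}$ converges strongly to the point $x^*\in F(TS)$ satisfying

$$
\langle(\mu A-\gamma B)x^*,x^*-z\rangle\le0,\qquad\forall z\in F(TS).\tag{1.2}
$$

The proof bounds the iterates, obtains asymptotic regularity from Suzuki's lemma [7], proves convergence of an implicit net, and ends with Xu's lemma on recursive inequalities [8].

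The shortest proofs known to us for theorems of this kind follow Maingé [9]. One bounds the iterates, derives a recursive inequality, and distinguishes two cases according to the behavior of $\|x_n-x^*\|$. Xu's lemma settles one case, and Maingé's selection of indices settles the other. Aoyama and Toyoda [10] treat sequences of mappings in this way; for related convergence theorems see [11, 12]. Saejung and Yotkaew [13] and He and Yang [14] moved the two cases into lemmas on real sequences. Recently, Barros *et al.* [15] treated Halpern's iteration in $\mathbb R^d$ through a lemma on real sequences proved by examining upward crossings of a level.

Our aim is a simpler proof of Naraghirad's theorem. A correction comes first, because **the theorem is false as printed** (Example 3.1). Inequality (3.24) of [5] uses $\|T_nSy_n-x^*\|\le\|y_n-x^*\|$. This presupposes $T_nSx^*=x^*$, whereas the hypotheses give only $TSx^*=x^*$. Theorem 3.1 below proves the full conclusion when this tacit condition is stated, and it needs only pointwise convergence of $\{T_n\}$. Theorem 3.2 drops the condition and applies to all data admitted in [5]. It bounds the asymptotic error in terms of $\|T_nSx^*-x^*\|$, and gives convergence when these numbers are $o(\alpha_n)$ or summable.

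The proof studies the mappings $x_n\mapsto x_{n+1}$ on a fixed ball about $x^*$, and turns to the iterates only in its last lines. It needs no preliminary bound on the iterates, no asymptotic regularity, no implicit net and no distinction of cases. The lemmas on sequences mentioned above are all replaced by the fact that $\prod(1-a_n)=0$ when $a_n\in[0,1]$ and $\sum a_n=\infty$.

We have not seen this arrangement elsewhere, but its ingredients have precedents. Drawing information from steps that increase the distance to the solution is Maingé's idea [9]; compare also [15]. Comparison of two orbits by contractivity was used by Suzuki [16] and by Aoyama and Kimura [17] to reduce viscosity and steepest descent methods to Halpern's. The weak limit is identified by Opial's argument [18], which we write out.

## 2 Preliminaries

Let $C$ be a closed convex subset of a real Hilbert space $H$. To exclude a trivial case, we suppose that $C$ has more than one point. We write $F(U)$ for the fixed point set of a mapping $U$, and $\rightharpoonup$ for weak convergence.

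**Definition 2.1** A mapping $U:C\to H$ is *$k$-Lipschitzian* if $\|Ux-Uy\|\le k\|x-y\|$ on $C$, and *nonexpansive* if this holds with $k=1$. It is *$\eta$-strongly monotone* if $\langle Ux-Uy,x-y\rangle\ge\eta\|x-y\|^2$ on $C$.

Section 3 uses only Banach's contraction principle and the following textbook facts. Bounded closed convex subsets of $H$ are weakly sequentially compact. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $p\in K$,

$$
p=P_Kx\iff\langle x-p,z-p\rangle\le0,\quad\forall z\in K.\tag{2.1}
$$

Finally, for $a,b\in H$ and $t\in[0,1]$,

$$
\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2.\tag{2.2}
$$

Throughout, as in [5], $A:C\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone with $\kappa,\eta>0$, the mapping $B:C\to H$ is $L$-Lipschitzian with $L\ge0$, and

$$
0<\mu<\frac{2\eta}{\kappa^2},\qquad 0\le\gamma L<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.
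$$

We put

$$
G=\mu A-\gamma B,\qquad\sigma=\tau-\gamma L\in(0,1].
$$

The next lemma is standard (cf. [2]); we include its proof.

**Lemma 2.1**

(a) *$G$ is Lipschitzian and $\sigma$-strongly monotone, and $I-\alpha G$ is $(1-\sigma\alpha)$-Lipschitzian for $\alpha\in[0,1]$.*

(b) *If $U:C\to C$ is nonexpansive and $F(U)\ne\varnothing$, exactly one $x^*\in F(U)$ satisfies $\langle Gx^*,x^*-z\rangle\le0$ for all $z\in F(U)$.*

*Proof* (a) Expanding the square shows that $I-\mu A$ has Lipschitz constant $\sqrt{1-2\mu\eta+\mu^2\kappa^2}=1-\tau$. Hence $I-G$ has Lipschitz constant $1-\tau+\gamma L=1-\sigma$. The assertions follow from $G=I-(I-G)$ and $I-\alpha G=(1-\alpha)I+\alpha(I-G)$.

(b) The set $F(U)$ is closed. It is convex because, for $p,q\in F(U)$ and $z=(1-t)p+tq$ with $t\in[0,1]$, (2.2) gives

$$
\|Uz-z\|^2\le(1-t)\|z-p\|^2+t\|z-q\|^2-t(1-t)\|p-q\|^2=0.
$$

By (2.1), the solutions are the fixed points of the contraction $P_{F(U)}(I-G)$ of $F(U)$. $\square$

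## 3 Fixed point and convergence theorems

We work under two assumptions.

**(H1)** The mappings $T_n,T,S:C\to C$ are nonexpansive, $T_nx\to Tx$ for each $x\in C$, and $F(TS)\ne\varnothing$.

**(H2)** The numbers $\alpha_n,\beta_n$ lie in $(0,1)$, $\alpha_n/(1-\beta_n)\to0$, and $\sum_n\alpha_n\beta_n=\infty$.

Both follow from the hypotheses of [5, Theorem 3.1]. There the mappings are nonexpansive, $T$ is the pointwise limit of $\{T_n\}$, the parameters lie in $(0,1)$, and

$$
\begin{gathered}
\bigcap_nF(T_n)\cap F(S)\ne\varnothing,\\
\sum_n\sup_{z\in K}\|T_{n+1}z-T_nz\|<\infty\quad\text{for every bounded }K\subset C,\\
\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad0<\liminf_n\beta_n\le\limsup_n\beta_n<1.
\end{gathered}\tag{3.1}
$$

In this section $x^*$ is the unique solution of (1.2), given by Lemma 2.1(b), and $\{x_n\}$ is generated by (1.1) from an arbitrary $x_1\in C$.

**Theorem 3.1** *Assume* (H1) *and* (H2)*. If $T_nSx^*=x^*$ for all $n$, then $\{x_n\}$ converges strongly to $x^*$.*

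*Proof* Define self-mappings of $C$ by

$$
V_n=T_nSP_C(I-\alpha_nG),\qquad W_n=(1-\beta_n)I+\beta_nV_n,
$$

so that $x_{n+1}=W_nx_n$. By Lemma 2.1(a), $V_n$ is $(1-\sigma\alpha_n)$-Lipschitzian, and so $W_n$ is Lipschitzian with constant

$$
q_n=1-\sigma\alpha_n\beta_n.\tag{3.2}
$$

Since $\|V_nx-T_nSx\|\le\alpha_n\|Gx\|$ and $\alpha_n\to0$, we have $V_nx\to TSx$ for each $x\in C$. Fix $\varepsilon>0$ and let

$$
D=\{z\in C:\|z-x^*\|\le\varepsilon\}.
$$

Step I. *The inclusion $W_n(D)\subset D$ holds for all large $n$.*

Otherwise there are, along a subsequence, points $z_n\in D$ with $W_nz_n\notin D$ and $z_n\rightharpoonup z\in D$. All limits in this step are taken along that subsequence. The nonexpansive mapping $T_nSP_C$ fixes $x^*$, so $\|V_nz_n-x^*\|\le\|z_n-x^*-\alpha_nGz_n\|$. Hence, by (2.2),

$$
\begin{aligned}
0&<\beta_n^{-1}\big(\|W_nz_n-x^*\|^2-\|z_n-x^*\|^2\big)\\
&=\|V_nz_n-x^*\|^2-\|z_n-x^*\|^2-(1-\beta_n)\|z_n-V_nz_n\|^2\\
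&\le\alpha_n^2\|Gz_n\|^2-2\alpha_n\langle Gz_n,z_n-x^*\rangle-(1-\beta_n)\|z_n-V_nz_n\|^2.
\end{aligned}
$$

The mapping $G$ is bounded on $D$. Dividing by $1-\beta_n$ and by $\alpha_n$, respectively, and using (H2), we get

$$
\|z_n-V_nz_n\|\to0,\qquad\limsup\langle Gz_n,z_n-x^*\rangle\le0.\tag{3.3}
$$

The first relation gives

$$
\|z_n-TSz\|\le\|z_n-V_nz_n\|+\|z_n-z\|+\|V_nz-TSz\|=\|z_n-z\|+o(1).
$$

As $z_n\rightharpoonup z$, it follows that

$$
\|z-TSz\|^2=\lim\big(\|z_n-TSz\|^2-\|z_n-z\|^2\big)\le0,
$$

so $z\in F(TS)$. Strong monotonicity, the second relation in (3.3), and (1.2) now yield

$$
\sigma\limsup\|z_n-x^*\|^2\le\limsup\langle Gz_n-Gx^*,z_n-x^*\rangle\le\langle Gx^*,x^*-z\rangle\le0.
$$

Thus $W_nz_n=z_n+\beta_n(V_nz_n-z_n)\to x^*$, contrary to $W_nz_n\notin D$.

Step II. *The sequence $\{x_n\}$ converges to $x^*$.*

Choose $N$ with $W_n(D)\subset D$ for $n\ge N$. The mapping $W_n\cdots W_N$ sends $x^*$ into $D$ and $x_N$ to $x_{n+1}$. Therefore

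$$
\|x_{n+1}-x^*\|\le\varepsilon+q_N\cdots q_n\|x_N-x^*\|.
$$

The product tends to zero because $\sum_n\alpha_n\beta_n=\infty$, and $\varepsilon$ was arbitrary. $\square$

**Remark 3.1** The condition $T_nSx^*=x^*$ holds if $T_n=T$ for all $n$. It also holds if $x^*$ is a common fixed point of $S$ and the $T_n$. In particular, it holds when

$$
F(T)=\bigcap_nF(T_n)\quad\text{and}\quad F(TS)=F(T)\cap F(S).\tag{3.4}
$$

The next result adds nothing to the hypotheses printed in [5].

**Theorem 3.2** *Assume* (H1) *and* (H2)*. Put $e_n=\|T_nSx^*-x^*\|$ and define*

$$
E_1=0,\qquad E_{n+1}=(1-\sigma\alpha_n\beta_n)E_n+\beta_ne_n.
$$

*Then*

$$
\|x_n-x^*\|\le E_n+o(1),\qquad\limsup_n\|x_n-x^*\|\le\frac1\sigma\limsup_n\frac{e_n}{\alpha_n}.\tag{3.5}
$$

*In particular, $x_n\to x^*$ if $e_n=o(\alpha_n)$ or $\sum_ne_n<\infty$.*

*Proof* Define nonexpansive self-mappings of $C$ by

$$
\tilde T_nx=P_C(T_nx+x^*-T_nSx^*).
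$$

Then $\tilde T_nSx^*=x^*$ and $\|\tilde T_nx-T_nx\|\le e_n$. By (H1), $e_n\to0$, so $\tilde T_n\to T$ pointwise. Let $\{\tilde x_n\}$ be generated by (1.1) with $\tilde T_n$ in place of $T_n$ and $\tilde x_1=x_1$. Theorem 3.1 gives $\tilde x_n\to x^*$.

The Lipschitz constant (3.2) was obtained without using $T_nSx^*=x^*$. Hence

$$
\|x_{n+1}-\tilde x_{n+1}\|\le\|W_nx_n-W_n\tilde x_n\|+\|W_n\tilde x_n-\tilde x_{n+1}\|\le q_n\|x_n-\tilde x_n\|+\beta_ne_n.
$$

By induction $\|x_n-\tilde x_n\|\le E_n$, which proves the first estimate.

If $e_n\le c\sigma\alpha_n$ for large $n$, then $E_{n+1}-c\le q_n(E_n-c)$ for these $n$, so $\limsup_nE_n\le c$. This proves the second estimate. Finally, for $n\ge N$,

$$
E_{n+1}\le q_N\cdots q_nE_N+\sum_{k\ge N}e_k,
$$

so $E_n\to0$ if $\sum_ne_n<\infty$. $\square$

The following example refutes the printed theorem and shows that both bounds in (3.5) are attained.

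**Example 3.1** Let $H=C=\mathbb R$, $Ax=x-1$, $B=0$, $L=0$ and $\kappa=\eta=\mu=\gamma=1$. Then $\tau=\sigma=1$. Take $\alpha_n=1/(n+1)$ and $\beta_n=1/2$, and let

$$
R_nx=\operatorname{sgn}(x)\max\{|x|-\alpha_n/2,\,0\}.
$$

Each $R_n$ is odd and nonexpansive, $R_n\to I$, and $|R_{n+1}x-R_nx|\le(\alpha_n-\alpha_{n+1})/2$. Choose either

$$
\text{(i)}\quad T_n=R_n,\quad T=S=I,\qquad\text{or}\qquad\text{(ii)}\quad T_n=-R_n,\quad T=S=-I.
$$

In both cases $\bigcap_nF(T_n)\cap F(S)=\{0\}$, and all the hypotheses (3.1) hold. Moreover $T_nS=R_n$ and $F(TS)=\mathbb R$, so $x^*=1$ and $e_n=\alpha_n/2$.

If $x_n\in[0,1]$, then $y_n=(1-\alpha_n)x_n+\alpha_n\in[\alpha_n,1]$ and $R_ny_n=y_n-e_n$. Thus $x_{n+1}\in[0,1]$ and

$$
1-x_{n+1}=(1-\alpha_n\beta_n)(1-x_n)+\beta_ne_n.
$$

For $x_1=1/2$ we obtain $x_n=1/2$ for every $n$. The limit neither solves (1.2) nor is a common fixed point of the $T_n$, so [5, Theorem 3.1] fails. Equality holds in the second estimate of (3.5). For $x_1=1$ we obtain $|x_n-x^*|=E_n$ for every $n$, so the first bound is attained as well.

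**Remark 3.2** The example shows that $o(\alpha_n)$ cannot be replaced by $O(\alpha_n)$ in Theorem 3.2. Also, choice (ii) satisfies the first equality of (3.4), and choice (i) satisfies the second. Neither equality alone repairs the printed theorem.

## 4 Constrained convex minimization problems

For gradient projections, the extra condition in Theorem 3.1 is automatic. Let $f:H\to\mathbb R$ be convex and Fréchet differentiable with $\ell$-Lipschitzian gradient, where $\ell>0$. The Baillon–Haddad theorem [19] states that

$$
\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\ell^{-1}\|\nabla f(x)-\nabla f(y)\|^2,\qquad\forall x,y\in H.\tag{4.1}
$$

**Theorem 4.1** *Suppose that the set $\Omega$ of minimizers of $f$ over $C$ is nonempty. Assume* (H2)*, and let $\lambda_n\in(0,2/\ell]$ with $\lambda_n\to\lambda>0$. Then the sequence* (1.1) *with $x_1\in C$, $S=I$ and $T_n=P_C(I-\lambda_n\nabla f)$ converges strongly to the unique $x^*\in\Omega$ such that $\langle Gx^*,x^*-z\rangle\le0$ for all $z\in\Omega$.*

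*Proof* Let $0<s\le2/\ell$. Expanding the square and using (4.1) shows that $I-s\nabla f$ is nonexpansive. By (2.1) and the first-order optimality condition, $F(P_C(I-s\nabla f))=\Omega$. So (H1) and (3.4) hold with $T=P_C(I-\lambda\nabla f)$, and Theorem 3.1 applies. $\square$

## 5 Applications

Let $Q$ be a maximal monotone operator on $H$ with domain contained in $C$, and let $J_r=(I+rQ)^{-1}:H\to C$ for $r>0$. We use the following standard properties (see [20]): $J_r$ is nonexpansive, $F(J_r)=Q^{-1}0$, the map $r\mapsto J_rx$ is continuous on $(0,\infty)$, and

$$
\|J_rx-p\|^2\le\|x-p\|^2-\|x-J_rx\|^2,\qquad\forall x\in H,\ p\in Q^{-1}0.\tag{5.1}
$$

**Theorem 5.1** *Let $S:C\to C$ be nonexpansive with $Z:=Q^{-1}0\cap F(S)\ne\varnothing$. Assume* (H2)*, and let $r_n>0$ with $r_n\to r\in(0,\infty)$. Then $F(J_rS)=Z$, and the sequence* (1.1) *with $x_1\in C$ and $T_n=J_{r_n}$ converges strongly to the unique $x^*\in Z$ such that $\langle Gx^*,x^*-z\rangle\le0$ for all $z\in Z$.*

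*Proof* Clearly $Z\subset F(J_rS)$. If $z=J_rSz$ and $p\in Z$, then (5.1) gives

$$
\|z-p\|^2\le\|Sz-p\|^2-\|Sz-z\|^2\le\|z-p\|^2-\|Sz-z\|^2.
$$

Hence $Sz=z$, and so $z\in Z$. Thus (H1) and (3.4) hold with $T=J_r$, and Theorem 3.1 applies. $\square$

**Remark 5.1** The conditions $\inf_nr_n>0$ and $\sum_n|r_{n+1}-r_n|<\infty$ of [5, Theorems 5.1 and 5.2] imply that $\{r_n\}$ has a finite positive limit. Those two theorems therefore remain valid, provided that the domain of $Q$ lies in $C$, which keeps the iterates in $C$.
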